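# FOCUSED OR UNFOCUSED: THE EXACT PRICE OF CHOOSING A MODEL BEFORE THE FOCUS

Claude

*Autonomous unpublished manuscript*

**Abstract:** How much is lost by choosing between a parametric and a nonparametric fit before knowing what the fit is for? We answer this for Gaussian regression on a regular one-dimensional design, with known variance, a known Hölder class and a smooth parametric model. As in the averaged focused information criterion (AFIC), the focus is the weight measure $W$ in an integrated squared error. It is known only to lie in the interior and to give each interval $I$ mass at most $4|I|^\alpha$. We find the smallest maximum risk among all estimators attaining the parametric rate under the model. For $\alpha>1/2$ this is asymptotically the ordinary minimax risk. It is larger by a power of $\log\log n$ at $\alpha=1/2$, and by a power of $\log n$ below. We obtain the exact constants when the smoothness index is not an integer, or the model is polynomial of degree below that index. For $\alpha<1/2$ the constant combines optimal recovery with the detection boundary for sparse normal mixtures. A selector that is told $W$ pays no first-order price for any $\alpha>0$.

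*Key words and phrases:* Detection boundary, exact minimax constant, focused information criterion, goodness of fit, optimal recovery.

## 1. Introduction

Focused model selection (Claeskens and Hjort (2003)) rests on the view that the choice of model should depend on the quantity to be estimated. Jullum and Hjort (2017), hereafter JH, carry this view over to the choice between parametric and nonparametric estimators. Their Section 4 introduces the AFIC, in which a measure $W$ weights a set of focus parameters. Their Section 5 relates the criteria to goodness-of-fit tests and argues that the focused approach is conceptually preferable. Their Section 7.5 outlines the extension to regression.

This leaves open whether the focus is really needed. A well-designed overall test, or some other way of combining the two fits, might serve all foci at once. We determine when this is possible, and the exact cost when it is not.

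### 1.1. The problem

We observe
$$Y_i=m(x_i)+\sigma\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
with independent standard normal $\varepsilon_i$ and known $\sigma$. Fix $s,L>0$ and put $r=\lceil s\rceil-1$. The regression function lies in the class $H_s(L)$ defined by $|m^{(r)}(x)-m^{(r)}(y)|\le L|x-y|^{s-r}$. Write
$$\gamma=\frac{2s}{2s+1},\qquad M=n^{1/(2s+1)}.$$
The nonparametric rate is $n^{-\gamma}=M/n$, and $M$ is the number of cells that a smoother can resolve.

The risk behind the AFIC is
$$R_W(\widehat m,m)=\mathrm E_m\|\widehat m-m\|_W^2,\qquad \|u\|_W^2=\int u^2\,\mathrm dW.$$
For $0\le\alpha\le1$, let $\mathcal W_\alpha$ consist of the probability measures on $J=[1/4,3/4]$ with
$$W(I)\le4|I|^\alpha\quad\text{for all intervals }I.$$
Such a focus is spread over at least of order $M^\alpha$ cells. The class $\mathcal W_0$ includes point masses, which correspond to the FIC for a single value $m(x)$.

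An *unfocused* estimator is a possibly randomised curve estimate that may depend on $s,L,\sigma,\alpha$, but not on $W$. We ask it to profit from a parametric model $\mathcal P$, in the sense that
$$\sup_{W\in\mathcal W_\alpha}\ \sup_{m\in\mathcal P}R_W(\widehat m,m)\le Kn^{-\gamma}M^{-\beta}.\tag{1.1}$$
Here $0<\beta\le1$, and $\beta=1$ gives the parametric rate $1/n$. The quantity of interest is
$$\mathcal R_n(\alpha,\beta)=\inf_{\widehat m\text{ obeying (1.1)}}\ \sup_{W\in\mathcal W_\alpha}\ \sup_{m\in H_s(L)}R_W(\widehat m,m).$$
Let $\mathcal R_n^*(\alpha)$ be the same infimum without (1.1). Since $\mathcal W_\alpha$ contains the uniform distribution on $J$, classical results give $\mathcal R^*_n(\alpha)\asymp n^{-\gamma}$ (Stone (1982)).

### 1.2. Motivating illustration

Let $s=1$ and $\beta=1$, and let the model say that $m$ is constant. Table 1 compares three approaches. The first uses an overall AFIC, with Lebesgue weights, whatever the eventual focus. The second is the best possible unfocused estimator. The third is a selector that knows $W$.

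Table 1. Maximum risk over $\mathcal W_\alpha$ and $H_1(L)$, from Propositions 1, 3 and 4.

| $\alpha$ | Overall AFIC, order at least | Best unfocused, asymptotic value | Focused, order at most |
|---|---|---|---|
| $1/4$ | $n^{-16/33}$ | $\{L\sigma^2\log n/(4n)\}^{2/3}$ | $n^{-2/3}$ |
| $1/2$ | $n^{-8/15}$ | $\{3L\sigma^2\log\log n/(2n)\}^{2/3}$ | $n^{-2/3}$ |
| $3/4$ | $n^{-16/27}$ | $\mathcal R_n^*(3/4)\asymp n^{-2/3}$ | $n^{-2/3}$ |

The overall criterion can thus be improved by a power of $n$. In the first two rows, no such improvement can replace knowledge of the focus.

### 1.3. Earlier work and the present paper

At a single point, a polynomial gain at one function costs a logarithmic factor elsewhere (Lepski (1990); Brown and Low (1996)). Lepski and Spokoiny (1997) and Tsybakov (1998) give exact constants for pointwise adaptation, and our case $\alpha=0$ is of this known type. Bickel (1984) and Armstrong, Kline and Sun (2024) study the corresponding trade-off for root-$n$ estimable parameters.

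The closest work is Cai and Low (2005), who show how the logarithmic factor disappears as the loss is averaged over a longer interval. Cai, Low and Zhao (2007) ask for good global and pointwise risks together. Minimax rates under nearly singular weights also arise in covariate shift (Wang, Deb and Mukherjee (2025)), without a requirement like (1.1). To our knowledge, neither the rates nor the constants for an unknown, scattered focus have been found before.

We use two established tools. The first is optimal recovery, which gives the exact constants for sup-norm estimation and testing (Korostelev (1993); Donoho (1994); Lepski and Tsybakov (2000)). The second is sparse signal detection (Ingster (1997); Donoho and Jin (2004)), from which we take the truncated second moment calculation and the use of exceedance counts. The versions needed here are proved below.

Section 2 states the results. Section 3 derives the lower bounds, and Section 4 constructs rules attaining them. Section 5 treats the overall AFIC, and Section 6 concludes.

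## 2. The Price of Having No Focus

Let $\widehat m_{\rm pm}$ be the parametric estimator. We use the following conditions.

(C1) $0\in\mathcal P\subset H_s(L)$.

(C2) There are $c_0>0$ and $L_0\ge0$ such that, for all large $n$, each $m\in H_s(L)$ has a nonrandom least false version $m^*\in C^{r+1}$ with
$$\|(m^*)^{(r+1)}\|_\infty\le L_0,\qquad \mathrm E_m\exp(c_0n\|\widehat m_{\rm pm}-m^*\|_\infty^2)\le2,$$
and $m^*=m$ when $m\in\mathcal P$.

(C3) Either $s$ is not an integer, or $L_0=0$.

The standard example is least squares in a finite-dimensional space $F\subset C^{r+1}$ containing the polynomials of degree at most $r$. Take $\mathcal P=F\cap H_s(L)$ and $m^*=\mathrm E_m\widehat m_{\rm pm}$. Then (C2) holds, because $m$ is within $L$ of such a polynomial and $\widehat m_{\rm pm}-m^*$ is Gaussian in $F$ with covariance $O(1/n)$. If $F$ consists of these polynomials only, then $L_0=0$. This covers straight-line regression with $s=2$.

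By (C2), $\widehat m_{\rm pm}$ has risk at most $1/(c_0n)$ on $\mathcal P$. We fix any $K>1/c_0$ in (1.1).

Let $\widehat m_{\rm np}$ be the least squares piecewise polynomial of degree $r$ on $\lceil M\rceil$ equal cells. Its error at each point is normal, with bias and standard deviation $O(n^{-\gamma/2})$, uniformly over $H_s(L)$.

The optimal recovery constant is
$$A_s=\sup\Big\{f(0):\ f\in H_s(1)\text{ on }\mathbb R,\ \int f^2\le1\Big\}.$$
For $s\le1$ the extremal function has the form $(a-|x|^s)_+$, which gives $A_s=\{(s+1)(2s+1)/(4s^2)\}^{s/(2s+1)}$. Define
$$\psi_n(v)=A_s^2L^{2/(2s+1)}\Big(\frac{\sigma^2v}{n}\Big)^{\gamma},\qquad
\rho(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0\le\alpha\le1/4,\\ 1/2-\alpha,&1/4\le\alpha<1/2.\end{cases}$$
The function $\rho$ is the Ingster–Donoho–Jin boundary for detecting $M^\alpha$ signals among $M$ normal means.

**Proposition 1.** *Assume* (C1–C3) *and let $0<\beta\le1$. As $n\to\infty$,*
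$$\mathcal R_n(\alpha,\beta)\sim\begin{cases}\psi_n\big(2\min\{\beta,\rho(\alpha)\}\log M\big),&0\le\alpha<1/2,\\ \psi_n(\log\log n),&\alpha=1/2,\\ \mathcal R_n^*(\alpha),&1/2<\alpha\le1.\end{cases}$$
*Without* (C3) *the third line still holds. In the first two lines, the ratio of the two sides then has all its limit points in $[1,(1+L_0/L)^2]$.*

For $\alpha<1/2$ the price grows with the required gain until $\beta=\rho(\alpha)$. From there on, the remaining gain up to the parametric rate is free.

Call an unfocused estimator a *global selector* if it equals $\widehat m_{\rm pm}$ everywhere on some event $\mathcal A$, and is arbitrary otherwise. Any procedure that starts with a goodness-of-fit test is of this type. These procedures pay the logarithmic price even at a fixed significance level, such as the level $0.157$ that JH find for the FIC.

**Proposition 2.** *Assume* (C1–C3), *$0<\alpha<1/2$ and $0<\pi\le1$. Every global selector with $\liminf_n\inf_{m\in\mathcal P}\Pr_m(\mathcal A)\ge\pi$ has*
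$$\sup_{W\in\mathcal W_\alpha}\ \sup_{m\in H_s(L)}R_W(\widehat m,m)\ge\{\pi+o(1)\}\,\psi_n(2\rho(\alpha)\log M),$$
*and some such selector attains this bound.*

For comparison, the price vanishes when the focus is known. This is in line with the findings of Cai and Low (2005) for long intervals.

**Proposition 3.** *Assume* (C1–C2) *and $\alpha>0$. For each $W\in\mathcal W_\alpha$ there is a rule $\widehat m_W$, selecting one of $\widehat m_{\rm pm}$ and $\widehat m_{\rm np}$, such that, uniformly in $W$ and $m$,*
$$\begin{aligned}R_W(\widehat m_W,m)&\le R_W(\widehat m_{\rm pm},m)+O(n^{-3})&&\text{on }\mathcal P,\\ R_W(\widehat m_W,m)&\le R_W(\widehat m_{\rm np},m)+o(n^{-\gamma})&&\text{on }H_s(L).\end{aligned}$$

## 3. Derivation of the Lower Bounds

By rescaling we take $\sigma=1$ from now on. Given a sequence $z=z_n$ that is bounded away from zero and $O(\sqrt{\log n})$, put
$$h=\Big(\frac{z^2}{nL^2}\Big)^{1/(2s+1)},\qquad \omega=A_sLh^s.\tag{3.1}$$
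Then $h=M^{-1+o(1)}$ and $\omega^2=\psi_n(z^2)$.

On an interval of unit length, any $f\in H_s(1)$ is a polynomial of degree at most $r$ plus a remainder whose derivatives of orders $0,\dots,r$ are bounded by one. Equivalence of norms on these polynomials gives
$$\max_{0\le j\le r}\|f^{(j)}\|_\infty\le C(1+\|f\|).\tag{3.2}$$
Here $\|f\|$ may be the sup norm, the $L_2$ norm, or the root mean square over a sufficiently fine regular grid on the interval. In particular $0<A_s<\infty$.

### 3.1. Least favourable functions and foci

**Lemma 1.** *Let $0\le\alpha<1$ and $0<\epsilon<1/2$, and let $h$ be any sequence with $h\to0$ and $nh\to\infty$. For large $n$ there are $k\asymp h^{-\alpha}$ blocks, each containing $b\asymp1/(kh)$ sites, and for each site $c$ a function $f_c$ and a probability measure $U_c$, with the following properties.*

*(i) The $f_c$ have disjoint supports, and $f_c\ge(1-\epsilon)A_sLh^s$ on the support of $U_c$.*

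*(ii) The number $\mu^2=\sum_if_c(x_i)^2$ is the same for all $c$, and $\mu^2\sim\kappa nL^2h^{2s+1}$ for a constant $\kappa\in(0,1)$.*

*(iii) If $S$ contains one site from each block, then*
$$m_S=\sum_{c\in S}f_c\in H_s(L),\qquad W_S=\frac1k\sum_{c\in S}U_c\in\mathcal W_\alpha.$$

*Proof.* Take $f_0\in H_s(1)$ with $\int f_0^2\le1$ and $f_0(0)>(1-\epsilon/2)A_s$. By (3.2) its derivatives of orders $0,\dots,r$ are bounded, and so they are all Hölder of order $s-r$. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Leibniz' rule shows that $f_0\chi(\cdot/R)\in H_s(1+o(1))$ as $R\to\infty$.

Fix $R$ large and multiply by a constant slightly below one. This yields $f\in H_s(1)$, supported in $[-R,R]$, with $\kappa=\int f^2<1$ and $f\ge(1-\epsilon)A_s$ on some interval $[-d,d]$.

Put $D=2R+(2\|f^{(r)}\|_\infty)^{1/(s-r)}$. A sum of translates of $f$ with centres at least $D$ apart lies in $H_s(1)$. Indeed, for two points in different supports the Hölder inequality follows from the choice of $D$. At any other pair of points, the $r$th derivative of the sum agrees with that of a single translate.

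Split $J$ into $k=\lceil(2dh)^{-\alpha}\rceil$ equal blocks. In each block choose $b=\lfloor1/(8kDh)\rfloor$ design points as sites, at least $Dh$ from each other and from the ends of the block. Let $f_c(x)=Lh^sf((x-c)/h)$, and let $U_c$ be uniform on $[c-dh,c+dh]$. Then (i) holds and $m_S\in H_s(L)$, while (ii) follows by Riemann sums.

An interval of length $\ell\le1$ meets at most $2k\ell+2$ blocks. If $\ell\ge2dh$, its $W_S$-mass is thus at most $2\ell+2/k\le4\ell^\alpha$. If $\ell<2dh$, its mass is at most $\ell/(2dhk)\le\ell^\alpha$. ∎

Now take $h$ from (3.1), so that $\mu^2\sim\kappa z^2$. Under $m=0$ the variables $Z_c=\mu^{-1}\sum_if_c(x_i)Y_i$ are independent standard normal. Put
$$\ell_c=\exp(\mu Z_c-\mu^2/2),\qquad\Lambda=\prod_B\frac1b\sum_{c\in B}\ell_c,$$
where the product runs over some set of blocks $B$. With all blocks included, $\Lambda$ is the likelihood ratio obtained by drawing $S$ uniformly.

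**Lemma 2.** *The following hold uniformly over sets of blocks.*

*(i) If $\alpha<1/2$ and $z^2=2t\log M$ with $0<t<\rho(\alpha)$, then $\mathrm E_0|\Lambda-1|\to0$.*

*(ii) If $\alpha=1/2$ and $z^2=t\log\log n$ with $0<t<1$, then $\mathrm E_0\Lambda^2=n^{o(1)}$.*

*Proof.* We have $\mathrm E_0\Lambda^2\le(1+e^{\mu^2}/b)^k\le\exp(ke^{\mu^2}/b)$ and $k/b\asymp h^{1-2\alpha}$. In case (ii) this is at most $\exp\{C(\log n)^t\}=n^{o(1)}$.

In case (i), $\mu^2\sim2\tau\log M$ with $\tau=\kappa t<\rho(\alpha)$. If $\tau<1/2-\alpha$, the same bound tends to one, which suffices.

Otherwise $\alpha<1/4$ and $1/2<\sqrt\tau<1-\sqrt\alpha$. Put $T=\sqrt{2\log M}$, and form $\widetilde\Lambda\le\Lambda$ from $\widetilde\ell_c=\ell_c\mathbf 1\{Z_c\le T\}$. Then
$$\mathrm E_0(\Lambda-\widetilde\Lambda)\le k\Phi(\mu-T)\le M^{\alpha-(1-\sqrt\tau)^2+o(1)}\to0.$$
Also $\mathrm E_0\widetilde\ell_c^{\,2}=e^{\mu^2}\Phi(T-2\mu)=M^{1-2(1-\sqrt\tau)^2+o(1)}$, so
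$$\mathrm E_0\widetilde\Lambda^2\le\exp\{M^{2\alpha-2(1-\sqrt\tau)^2+o(1)}\}\to1.$$
Hence $\widetilde\Lambda\to1$ in $L_2$, and $\Lambda\to1$ in $L_1$. ∎

### 3.2. The lower bounds

*Proof of the lower bounds in Proposition 1.* For $\alpha>1/2$ there is nothing to prove. Otherwise take $z$ as in Lemma 2, requiring also $t<\beta$ when $\alpha<1/2$. Choose $\nu>0$ with $z^2/2\le(\beta-3\nu)\log M$ for large $n$.

Let $\widehat m$ obey (1.1), and put $E_c=\{\int\widehat m^2\,\mathrm dU_c>\epsilon^2\omega^2\}$. The average of all the $U_c$ is an average of measures $W_S$, so it lies in $\mathcal W_\alpha$. Since $n^\gamma\omega^2\to\infty$, Markov's inequality and (1.1) give, for large $n$,
$$\operatorname{ave}_c{\Pr}_0(E_c)\le M^{-\beta}.\tag{3.3}$$

If $c\in S$ and $E_c$ fails, then $\int(\widehat m-m_S)^2\,\mathrm dU_c\ge(1-2\epsilon)^2\omega^2$. Given that $c\in S$, the likelihood ratio of the data is $\ell_c\Lambda_c$, where $\Lambda_c$ is the product over the blocks not containing $c$. Therefore
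$$\operatorname{ave}_SR_{W_S}(\widehat m,m_S)\ge(1-2\epsilon)^2\omega^2\{1-\operatorname{ave}_c\mathrm E_0(\ell_c\Lambda_c;E_c)\}.\tag{3.4}$$

The variables $\ell_c$ and $\Lambda_c$ are independent with mean one. Hence
$$\mathrm E_0(\ell_c\Lambda_c;E_c)\le M^{\beta-\nu}{\Pr}_0(E_c)+\mathrm E_0(\ell_c;\ell_c>M^{\beta-2\nu})+\mathrm E_0(\Lambda_c;\Lambda_c>M^\nu).$$
The first term averages to at most $M^{-\nu}$, by (3.3). The second is at most $\Phi(-\nu\mu^{-1}\log M)\to0$. The third is bounded both by $\mathrm E_0|\Lambda_c-1|+M^{-\nu}$ and by $M^{-\nu}\mathrm E_0\Lambda_c^2$, so it tends to zero in both cases of Lemma 2.

By (3.4), the maximum risk is at least $\{(1-2\epsilon)^2-o(1)\}\psi_n(z^2)$, uniformly in $\widehat m$. Let $\epsilon\downarrow0$ and let $t$ increase to its upper limit. ∎

*Proof of the lower bound in Proposition 2.* Take $z$ as in Lemma 2(i). By (C2), the event $\mathcal A\cap\{\|\widehat m_{\rm pm}\|_\infty\le\epsilon\omega\}$ has probability at least $\pi-o(1)$ under $m=0$. By Lemma 2(i), the same holds on average over the $m_S$. On this event $\|\widehat m-m_S\|_{W_S}\ge(1-2\epsilon)\omega$. Let $\epsilon\downarrow0$ and $t\uparrow\rho(\alpha)$. ∎

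## 4. Selection Rules Attaining the Bounds

### 4.1. Local statistics

With $z,h,\omega$ as in (3.1), cover $J$ by at most $1/h$ consecutive half-open cells of length $h$.

**Lemma 3.** *For each $\epsilon>0$ there are integers $R$ and $q$ such that the following holds for large $n$. Every cell $I$ has $q$ unit vectors $a_1,\dots,a_q\in\mathbb R^n$, supported on the design points within $Rh$ of $I$, such that*
$$\sup_I|u|\le(1+\epsilon)\,\omega\max\Big\{1,\ \frac1z\max_{l\le q}\Big|\sum_ia_{l,i}u(x_i)\Big|\Big\}$$
*whenever $u\in H_s(L)$ on the $Rh$-neighbourhood of $I$.*

*Proof.* Put $\omega'=(1+\epsilon/2)\omega$. We first show that, for some $R$, all large $n$ and every $y$ in a cell,
$$u\in H_s(L)\text{ on }[y-Rh,y+Rh],\quad u(y)\ge\omega'\quad\Longrightarrow\quad\sum_{|x_i-y|\le Rh}u(x_i)^2>z^2.\tag{4.1}$$
If not, there are counterexamples along a sequence with $R\to\infty$, $n\to\infty$ and $Rh\to0$. Scale them down so that $u(y)=\omega'$. The functions $f_R(v)=u(y+hv)/(Lh^s)$ lie in $H_s(1)$ on $[-R,R]$, and the Riemann sums of $f_R^2$, with mesh $1/(nh)\to0$, are at most one.

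By (3.2) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its first $r$ derivatives. The limit $f\in H_s(1)$ has $\int f^2\le1$ and $f(0)=(1+\epsilon/2)A_s$. This contradiction proves (4.1).

The vectors $(u(x_i))_{|x_i-y|\le Rh}$ arising in (4.1) form a convex set outside the ball of radius $z$. Some unit vector $a$ therefore has $\sum_ia_iu(x_i)\ge z$ on this set. If $|u(y)|\ge\omega'$, we may apply this to $\omega'u/u(y)$. Thus in every case
$$|u(y)|\le\omega'\max\Big\{1,\ z^{-1}\Big|\sum_ia_iu(x_i)\Big|\Big\}.$$

Use these vectors at $q$ equally spaced points $y\in I$. For $x\in I$ and the nearest such $y$, the Hölder condition when $s\le1$, or (3.2) when $s>1$, gives
$$|u(x)-u(y)|\le Cq^{-\min(s,1)}\big(Lh^s+\sup\nolimits_I|u|\big).$$
Taking $q$ large completes the proof. ∎

Index the vectors of all cells by $j$. They can be divided into $q'=q(2R+2)$ groups, each of size at most $1/h$, with disjoint supports within each group. Put $u=m-m^*$ and define the residual statistics
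$$T_j=\sum_ia_{j,i}\{Y_i-\widehat m_{\rm pm}(x_i)\}=\theta_j+\xi_j+e_j,\qquad\theta_j=\sum_ia_{j,i}u(x_i).$$
Here the $\xi_j=\sum_ia_{j,i}\varepsilon_i$ are standard normal and independent within groups, and $|e_j|\le C\sqrt{nh}\,\|\widehat m_{\rm pm}-m^*\|_\infty$. By (C2) and the normal tail bound, there is a constant $C_1$ such that, with probability at least $1-3n^{-8}$,
$$\max_j|e_j|\le\delta=C_1\sqrt{h\log n},\qquad\max_j|\xi_j|\le5\sqrt{\log n}.\tag{4.2}$$

On the neighbourhood of a cell, $u$ has Hölder constant at most $L+L_0\{(2R+1)h\}^{r+1-s}$. Under (C3) this is eventually below $(1+\epsilon)L$. Let $\Theta(x)$ be the largest $|\theta_j|$ belonging to the cell of $x$. Lemma 3, applied to $u/(1+\epsilon)$, gives
$$u(x)^2\le(1+\epsilon)^4\omega^2\max\{1,\Theta(x)^2/z^2\},\qquad x\in J.\tag{4.3}$$
This is the only use of (C3). Without it, (4.3) and the bounds derived from it acquire the factor $(1+L_0/L)^2$.

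**Lemma 4.** *Let $\mathcal A\subset\{\max_j|T_j|\le6\sqrt{\log n}\}$. Suppose that, for a given $m$ and $W$, either*
$${\Pr}_m(\mathcal A)\le n^{-7}\qquad\text{or}\qquad\int\max\{1,\Theta^2/z^2\}\,\mathrm dW\le1+\epsilon.$$
*Then $\mathrm E_m(\|\widehat m_{\rm pm}-m\|_W^2;\mathcal A)\le(1+\epsilon)^6\omega^2$, for all $n$ beyond a bound not depending on $m$ or $W$.*

*Proof.* In the second case, use (4.3), (C2) and $n\omega^2\to\infty$.

In the first case, note that $|\theta_j|\le6\sqrt{\log n}+|\xi_j|+|e_j|$ on $\mathcal A$. By (4.3) and (C2), the variable $\|\widehat m_{\rm pm}-m\|_W\mathbf 1_{\mathcal A}$ has a bounded fourth moment. The Cauchy–Schwarz inequality bounds the expectation by $O(n^{-7/2})$. ∎

### 4.2. The global rule

The rule retains the parametric model unless too many of the $|T_j|$ are moderately large.

**Lemma 5.** *Assume* (C1–C3) *and one of the following:*

*(a) $0<\alpha<1/2$ and $z^2=2t\log M$ with $\rho(\alpha)<t<1$;*

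*(b) $\alpha=1/2$ and $z^2=t\log\log n$ with $t>1$;*

*(c) $\alpha>1/2$ and $z$ is any positive constant.*

*For each $\epsilon>0$ and all large $n$ there is an event $\mathcal A$, not depending on $W$, with $\Pr_m(\mathcal A^c)\le n^{-7}$ on $\mathcal P$ and*
$$\sup_{W\in\mathcal W_\alpha}\ \sup_{m\in H_s(L)}\mathrm E_m(\|\widehat m_{\rm pm}-m\|_W^2;\mathcal A)\le(1+\epsilon)^6\psi_n(z^2).$$

*Proof.* Let $\xi$ be standard normal and write $p(\lambda)=\Pr(|\xi|>\lambda)$. Consider the levels $l=0,1,\dots$ with $2^lz\le12\sqrt{\log n}$. With $\eta=\epsilon/(32q')$, put
$$k_l=\lceil\eta8^{-l}h^{-\alpha}\rceil,\qquad\Gamma_l=k_l\{\Pr(|\xi+2^lz|>\lambda_l+\delta)-p(\lambda_l+\delta)\}.$$
Note that $k_l\ge M^{\alpha-o(1)}$ uniformly in $l$. We choose thresholds $\lambda_l=O(\sqrt{\log n})$ so that
$$\min_l\frac{\Gamma_l}{\log n+(h^{-1}\log n)^{1/2}e^{-\lambda_l^2/4}}\to\infty.\tag{4.4}$$

*Thresholds in case (a).* Take $\lambda_l^2=2t_*\log M$ with $t_*=\min(4t,1)$. Then $\Gamma_l\ge M^{\alpha-(\sqrt{t_*}-\sqrt t)^2-o(1)}$, and the denominator is $M^{(1-t_*)/2+o(1)}$.

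If $t\le1/4$, it suffices that $t>1/2-\alpha$. This holds since $\rho(\alpha)\ge1/2-\alpha$. If $t>1/4$, it suffices that $\sqrt t>1-\sqrt\alpha$. This follows from $t>\rho(\alpha)$ when $\alpha\le1/4$, and from $\sqrt t>1/2$ when $\alpha>1/4$.

*Thresholds in case (b).* Take $\lambda_0=2z$, and $\lambda_l=2^lz$ for $l\ge1$. Then
$$\Gamma_0\ge ch^{-1/2}z^{-1}e^{-z^2/2},\qquad\Gamma_l\ge c8^{-l}h^{-1/2}\quad(l\ge1).$$
All of these are at least $M^{1/2-o(1)}$, and so dominate $\log n$. Their ratios to the second term of the denominator are at least
$$\frac{c\,e^{z^2/2}}{z\sqrt{\log n}}\qquad\text{and}\qquad\frac{c\,8^{-l}\exp(4^{l-1}z^2)}{\sqrt{\log n}},$$
respectively. Both tend to infinity, uniformly in $l$, because $t>1$.

*Thresholds in case (c).* Take $\lambda_l=1$. Then $\Gamma_l\ge M^{\alpha-o(1)}$, while the denominator is $M^{1/2+o(1)}$.

*The rule.* Let $\mathcal A$ be the event that $\max_j|T_j|\le6\sqrt{\log n}$ and that, for every group $G$ and level $l$,
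$$\#\{j\in G:|T_j|>\lambda_l\}\le|G|\,p(\lambda_l)+\Gamma_l/2.\tag{4.5}$$
Since $\lambda_l\delta\to0$ and $|G|\le1/h$, (4.4) implies
$$|G|\{p(\lambda_l-\delta)-p(\lambda_l+\delta)\}=o(\Gamma_l),\qquad|G|\,p(\lambda_l)+\Gamma_l=o(\Gamma_l^2/\log n).\tag{4.6}$$
For a sum $X$ of independent indicators, Bernstein's inequality gives
$$\Pr(|X-\mathrm EX|>\Gamma_l/4)\le2\exp\Big\{-\frac{\Gamma_l^2/16}{2\mathrm EX+\Gamma_l/6}\Big\}.$$
When $\mathrm EX=o(\Gamma_l^2/\log n)$, this decays faster than any power of $n$.

*Under the model.* For $m\in\mathcal P$ all $\theta_j$ vanish. On (4.2), the count in (4.5) is at most $\#\{j\in G:|\xi_j|>\lambda_l-\delta\}$. The latter has mean $|G|p(\lambda_l)+o(\Gamma_l)$. A union bound over groups and levels gives $\Pr_m(\mathcal A^c)\le n^{-7}$.

*Detectable departures.* If some $|\theta_j|>12\sqrt{\log n}$, then $\mathcal A$ fails on (4.2).

Suppose instead that some group $G$ has at least $k_l$ indices with $|\theta_j|\ge2^lz$, for some level $l$. On (4.2), the count in (4.5) is at least $\#\{j\in G:|\theta_j+\xi_j|>\lambda_l+\delta\}$. Each exceedance probability increases with $|\theta_j|$. So the latter count stochastically dominates a sum of independent indicators with mean $|G|p(\lambda_l+\delta)+\Gamma_l$. By (4.6) and Bernstein's inequality, this sum exceeds the right side of (4.5), except with probability below any power of $n$.

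In both situations $\Pr_m(\mathcal A)\le n^{-7}$.

*Remaining departures.* For every other $m$ and every $l\ge0$, at most $q'\eta8^{-l}h^{-\alpha}$ cells have $\Theta\ge2^lz$. Each cell has $W$-mass at most $4h^\alpha$. Hence, for all $W\in\mathcal W_\alpha$,
$$\int\max\{1,\Theta^2/z^2\}\,\mathrm dW\le1+\sum_{l\ge0}4^{l+1}\cdot4q'\eta8^{-l}=1+\epsilon.$$
Lemma 4 now applies to every $m$ and $W$. ∎

### 4.3. The upper bounds

*Proof of the upper bounds in Proposition 1.* Let $\widetilde m$ be any estimator with $\mathrm E_m\{\widetilde m(x)-m(x)\}^4$ bounded uniformly in $n$, $x$ and $m$. Use $\widehat m_{\rm pm}$ on the event $\mathcal A$ of Lemma 5, and $\widetilde m$ otherwise. For $W\in\mathcal W_\alpha$, the resulting estimator satisfies
$$\begin{aligned}R_W(\widehat m,m)&\le R_W(\widehat m_{\rm pm},m)+O(n^{-3})&&\text{on }\mathcal P,\\ R_W(\widehat m,m)&\le R_W(\widetilde m,m)+(1+\epsilon)^6\psi_n(z^2)&&\text{on }H_s(L).\end{aligned}\tag{4.7}$$
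In particular, (1.1) holds for every $\beta\le1$.

Take $\widetilde m=\widehat m_{\rm np}$ and let $\epsilon$ and $t$ decrease to their limits. This gives the bound $\psi_n(2\rho(\alpha)\log M)$ for $0<\alpha<1/2$, and $\psi_n(\log\log n)$ for $\alpha=1/2$.

For $\alpha>1/2$, start from an estimator with maximum risk at most $\mathcal R_n^*(\alpha)+1/n$. Let $\widetilde m(x)$ be its truncation to $[\widehat m_{\rm np}(x)-1,\widehat m_{\rm np}(x)+1]$. This has bounded fourth moments. Truncation can increase the error only when $|\widehat m_{\rm np}(x)-m(x)|>1$, so it adds at most $4\sup_x\mathrm E\{\widehat m_{\rm np}(x)-m(x)\}^4=O(n^{-2\gamma})$ to the risk. Now use (4.7), where $\psi_n(z^2)=Cz^{2\gamma}n^{-\gamma}$ and the constant $z$ is arbitrarily small.

It remains to attain $\psi_n(2\beta\log M)$, which we do by selecting cell by cell. Take $z^2=2t\log M$ and $\lambda^2=2t'\log M$ with $\beta<t'<t$. On each cell use $\widehat m_{\rm pm}$ if its $q$ statistics all have $|T_j|\le\lambda$, and use $\widehat m_{\rm np}$ otherwise.

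On $\mathcal P$, a given cell rejects with probability at most $qp(\lambda-\delta)+3n^{-8}\le M^{-t'+o(1)}$, where we may assume $t'<2$. All moments of $n^{\gamma/2}\{\widehat m_{\rm np}(x)-m(x)\}$ are bounded. By Hölder's inequality, rejection therefore contributes $o(n^{-\gamma}M^{-\beta})$ to the risk at $x$. Thus (1.1) holds.

For general $m$, suppose that $\Theta(x)>z$. By Chebyshev's inequality, the cell accepts with probability at most $C/\{\Theta(x)-\lambda\}^2\le C'/\Theta(x)^2$. Since $z\to\infty$, (4.3) gives
$$u(x)^2\,{\Pr}_m(\text{the cell of }x\text{ accepts})\le(1+\epsilon)^4\omega^2$$
for large $n$. The same bound is immediate when $\Theta(x)\le z$. The risk at every $x\in J$ is hence at most $\{(1+\epsilon)^4+o(1)\}\omega^2$. Let $\epsilon\downarrow0$ and $t\downarrow\beta$. ∎

*Proof of attainment in Proposition 2.* Use $\widehat m_{\rm pm}$ when the event of Lemma 5(a) occurs and an independent coin with success probability $\pi$ succeeds. Use $\widehat m_{\rm np}$ otherwise. The maximum risk is at most $\pi(1+\epsilon)^6\psi_n(z^2)+O(n^{-\gamma})$. Let $\epsilon\downarrow0$ and $t\downarrow\rho(\alpha)$ sufficiently slowly with $n$. ∎

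*Proof of Proposition 3.* Fix a constant $z>0$, and let $w_j$ be the $W$-mass of the cell of $j$. Let $\mathcal A$ be the event that $\max_j|T_j|\le6\sqrt{\log n}$ and that, for every group $G$,
$$\sum_{j\in G}w_j\big[\mathbf 1\{|T_j|>1\}-p(1)\big]\le(\log n)^{-3}.$$

On (4.2), this sum lies between the two sums obtained with the indicators $\mathbf 1\{|\theta_j+\xi_j|>1\pm\delta\}$. We have $\sum_{j\in G}w_j^2\le4h^\alpha$. By Hoeffding's inequality, each of the two sums is within $(\log n)^{-3}/2$ of its mean, except with probability below any power of $n$.

On $\mathcal P$ the means are $O(\delta)$, so $\Pr_m(\mathcal A^c)\le n^{-7}$.

If some group has $\sum_{j\in G}w_j\mathbf 1\{|\theta_j|\ge z\}\ge(\log n)^{-2}$, its means are at least $c(\log n)^{-2}-O(\delta)$. Then $\Pr_m(\mathcal A)\le n^{-7}$. The same conclusion holds if some $|\theta_j|>12\sqrt{\log n}$. In all other cases
$$\int\max\{1,\Theta^2/z^2\}\,\mathrm dW\le1+\frac{144q'}{z^2\log n}.$$
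Lemma 4 gives (4.7) with $\widetilde m=\widehat m_{\rm np}$, up to a constant factor in the last term if (C3) fails. Let $z\downarrow0$ sufficiently slowly. ∎

## 5. Relation to Goodness-of-Fit

JH observe that an AFIC with weights spread over the whole range acts as an overall goodness-of-fit test. With Lebesgue weights, the direct regression analogue of their rule (5.2) selects the parametric fit when
$$\int_0^1(\widehat m_{\rm np}-\widehat m_{\rm pm})^2\,\mathrm dx\le2\int_0^1\{\operatorname{Var}\widehat m_{\rm np}-\operatorname{Cov}(\widehat m_{\rm np},\widehat m_{\rm pm})\}\,\mathrm dx.\tag{5.1}$$
This is a natural default when the focus is undecided, but it falls short of Proposition 1 by a power of $n$.

**Proposition 4.** *Let $\widehat m_{\rm pm}$ be least squares in a space $F$ as in Section 2, and let $0\le\alpha<1$. The estimator selected by* (5.1) *has maximum risk at least $c\,n^{-2s\gamma/(2s+1-\alpha)}$ over $\mathcal W_\alpha$ and $H_s(L)$, for some $c>0$ and all large $n$.*

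*Proof.* Put $V=\int\operatorname{Var}\widehat m_{\rm np}\,\mathrm dx\asymp n^{-\gamma}$. The right side of (5.1) is $\{2+o(1)\}V$.

Both fits are orthogonal projections for the norm $\|m\|_n^2=n^{-1}\sum_im(x_i)^2$, which is uniformly equivalent to the $L_2$ norm on their ranges. The left side of (5.1) therefore has mean at most $\{1+o(1)\}V+C\|m\|_n^2$.

Apply Lemma 1 with $h=c_1n^{-\gamma/(2s+1-\alpha)}$, and take any $S$. Then $\|m_S\|_n^2\le Ch^{2s+1-\alpha}$. For small $c_1$, Markov's inequality shows that (5.1) holds with probability at least $1/3$ under $m_S$.

Moreover $\|\widehat m_{\rm pm}\|_\infty=O_{\rm pr}(n^{-\gamma/2})=o_{\rm pr}(h^s)$, whereas $\|m_S\|_{W_S}\ge ch^s$. The risk under $W_S$ is thus at least a constant times $h^{2s}$. ∎

**Remark 1.** *A fixed focus.* The least favourable $W$ in Proposition 1 changes with $n$, but a single focus suffices for almost the full loss. Take any estimator sequence obeying (1.1) and any $g_n\to\infty$. Choose increasing $n_j$ with $g_{n_j}\ge4^j$. Choose $W_j\in\mathcal W_\alpha$ under which the maximum risk at sample size $n_j$ is at least $\mathcal R_{n_j}(\alpha,\beta)/2$. Then $W=\sum_{j\ge1}2^{-j}W_j$ lies in $\mathcal W_\alpha$, and
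$$\limsup_n\ g_n\,\frac{\sup_{m\in H_s(L)}R_W(\widehat m,m)}{\mathcal R_n(\alpha,\beta)}=\infty.$$
For $0<\alpha\le1/2$ and slowly growing $g_n$, the estimator thus misses the rate $n^{-\gamma}$ under this one $W$. The focused rule of Proposition 3 attains that rate.

## 6. Concluding Remarks

Proposition 1 allows every estimator, including all forms of model averaging. Its bounds are nevertheless attained by selection, either once for the whole curve or cell by cell. Averaging therefore brings no first-order improvement in this maximum risk.

The results also show when focusing is indispensable. For $0<\alpha\le1/2$, knowing the focus improves the attainable rate. For $\alpha>1/2$, one overall test gives the parametric risk under the model and the nonparametric minimax risk outside it, for all foci in $\mathcal W_\alpha$ at once. By Proposition 4, the quadratic rule (5.1) cannot serve as that test when $\alpha<1$.

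Our statements are asymptotic, and convergence at $\alpha=1/2$ should be expected to be slow. We have not treated unknown $s$, $L$ or $\sigma$, foci reaching the boundary, or density estimation. When $s$ is an integer and $L_0>0$, the constants for $\alpha\le1/2$ are determined only within the factor given in Proposition 1.

## References

Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Annals of Statistics* **12**, 864–879.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* **24**, 2524–2535.

Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation. *Annals of Statistics* **33**, 184–213.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13**, 1–19.

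Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association* **98**, 900–916.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probability Theory and Related Fields* **99**, 145–170.

Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* **32**, 962–994.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* **6**, 47–69.

Jullum, M. and Hjort, N. L. (2017). Parametric or nonparametric: The FIC approach. *Statistica Sinica* **27**, 951–981.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications* **38**, 737–743.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

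Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Annals of Statistics* **25**, 2512–2546.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields* **117**, 17–48.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**, 1040–1053.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Annals of Statistics* **26**, 2420–2469.

Wang, Y., Deb, N. and Mukherjee, D. (2025). Phase transition in nonparametric minimax rates for covariate shifts on approximate manifolds. arXiv:2507.00889.
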